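# A short convergence proof for the perturbed reflected forward–backward algorithm with non-vanishing step sizes

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 47H05, 65K15

**Keywords:** Monotone inclusion; Reflected forward–backward algorithm; Adaptive step size; Weak convergence; Counterexample

**Abstract.** We give a short proof of weak convergence for the perturbed reflected forward–backward algorithm of Tan, Shehu, Li and Qin, after correcting a misprint in its step size rule. The proof sums two inequalities instead of constructing a Lyapunov function, and it enlarges the parameter range from $\mu<1/5$ to $\mu<1/4$. It applies to solvable monotone inclusions with a uniformly continuous forward operator whenever the step sizes do not tend to zero, which is automatic in the Lipschitz case. The original theorem omits this condition, although its proof uses it. An example on the real line shows that the theorem is false without it.

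## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $B:\mathcal H\to\mathcal H$ is monotone. The problem under consideration is:

$$\text{Find } x^*\in\mathcal H \text{ such that } 0\in Ax^*+Bx^*. \tag{IP}$$

Write $J_{\lambda A}:=(I+\lambda A)^{-1}$. The forward–backward method [1] solves (IP) for cocoercive $B$, but it can fail when $B$ is only Lipschitz continuous. Tseng [2] handled that case by correcting each step:

$$x_{n+1}=J_{\lambda_nA}(z_n-\lambda_nBz_n),\qquad z_{n+1}=x_{n+1}-\lambda_n(Bx_{n+1}-Bz_n). \tag{1}$$

Malitsky and Tam [3] saved one evaluation of $B$ by reflecting its values. Cevher and Vũ [4] reflected its argument instead:

$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J_{\lambda A}(x_n-\lambda By_n). \tag{2}$$

The step size in (2) depends on the Lipschitz constant of $B$. Tan, Shehu, Li and Qin [5] removed this dependence with a perturbation term and an adaptive rule governed by a parameter $\mu\in(0,1/5)$; see Algorithm 1 below. Their abstract announces weak convergence for Lipschitz continuous $B$, and their main result [5, Theorem 3.5] asserts it for every uniformly continuous $B$.

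Their proof, the only one we know, is built on a four-term Lyapunov function containing an inner product of indefinite sign. It also needs $\lim\lambda_n>0$, which is asserted in [5, Lemma 3.3] with a reference to [6]. This suggests a question: *Is there a direct proof of convergence, and does uniform continuity really suffice?*

Our answer has three parts. The first two concern the algorithm with a misprint corrected (Remark 3.1).

(i) We give a short, self-contained proof of weak convergence when (IP) is solvable, $B$ is uniformly continuous, $\mu\in(0,1/4)$ and $\lim\lambda_n>0$. This covers every Lipschitz continuous $B$, and every case in which the argument of [5] is valid.

(ii) We exhibit a uniformly continuous $B$ for which $\lambda_n\to0$ and the iterates converge to a non-solution. Thus **Lemma 3.3 and Theorem 3.5 of [5] are false as stated**, and the condition $\lim\lambda_n>0$ cannot be dropped from (i).

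(iii) We show that the misprint has to be corrected: with the printed rule, convergence can fail even for Lipschitz continuous $B$.

The proof uses several known ideas. Its first inequality is the basic estimate of the hybrid proximal extragradient method of Solodov and Svaiter [7]. The closest argument is that of Morin, Banert and Giselsson [8, Lemma 3.1]. They apply the same estimate to a corrected iterate, and then build a Lyapunov function by Young's inequality. Their correction is controlled by two consecutive iterates, whereas the one here involves three. Rewriting a reflected method in the form (1) also appears in [9,10], and absorbing a sum of prediction errors into negative terms is familiar from optimistic online learning [11]. The last step is Opial's argument [12]. What we add is the four-term splitting (9), which lets a single summation replace the Lyapunov function. A different failure without Lipschitz continuity, namely non-termination of the linesearch of [3], was found in [13].

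Section 2 contains two standard lemmas. Section 3 proves convergence and specializes it to variational inequalities. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

An operator $A$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case its graph is norm closed, since the closure of a monotone graph is monotone. The only result on monotone operators that we import is Minty's theorem [14]: for maximal monotone $A$ and $\lambda>0$, the resolvent $J_{\lambda A}$ is single-valued and defined on all of $\mathcal H$.

If $B$ is uniformly continuous, there is $K>0$ such that

$$\|Bx-By\|\le K\|x-y\|+1\qquad(x,y\in\mathcal H). \tag{3}$$

Indeed, choose $K$ so that $B$ changes by at most $1$ over distances at most $1/K$, and cut the segment $[x,y]$ into $\lceil K\|x-y\|\rceil$ equal pieces.

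**Lemma 2.1.** *If $\alpha_n,\beta_n\ge0$, $\alpha_{n+1}\le\alpha_n+\beta_n$ and $\sum\beta_n<\infty$, then $\{\alpha_n\}$ converges.*

**Proof.** The sequence $\alpha_n+\sum_{k\ge n}\beta_k$ is nonnegative and nonincreasing, and the tail sums tend to zero. □

The next fact is usually obtained, as in [5], by citing the maximal monotonicity of $A+B$. We include a direct proof for completeness.

**Lemma 2.2.** *Let $A$ be maximal monotone, and let $B$ be monotone and uniformly continuous. If $v_n\in(A+B)u_n$, $v_n\to0$ and $u_n\rightharpoonup u$, then $0\in(A+B)u$.*

**Proof.** For $t>0$, put $q_t:=J_{tA}(u-tBu)$ and $r_t:=(u-q_t)/t$, so that $r_t-Bu\in Aq_t$. Monotonicity of $A+B$ gives $\langle r_t+Bq_t-Bu-v_n,\,q_t-u_n\rangle\ge0$. Letting $n\to\infty$, we get $\langle r_t+Bq_t-Bu,\,r_t\rangle\le0$. Hence, by (3),

$$\|r_t\|\le\|Bq_t-Bu\|\le Kt\|r_t\|+1.$$

As $t\downarrow0$, $r_t$ therefore stays bounded, so $q_t\to u$. The first inequality then gives $r_t\to0$. Since the graph of $A$ is closed, $-Bu\in Au$. □

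## 3. Main results

### 3.1. Weak convergence analysis

We recall the method of [5], with the larger range of $\mu$.

> **Algorithm 1.**
>
> **Initialization.** Take $\lambda_{-1}=\lambda_0>0$, $y_{-1}=x_{-1}=x_0\in\mathcal H$, $\mu\in(0,1/4)$, and $\xi_n\ge0$ with $\sum\xi_n<\infty$.
>
> **Iteration.** For $n\ge0$, set
>
> $$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nBy_n-\lambda_{n-1}(Bx_n-By_{n-1})\big),$$
>
> $$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|y_n-x_{n+1}\|}{\|By_n-Bx_{n+1}\|},\ \lambda_n+\xi_n\right\},&\text{if }By_n\ne Bx_{n+1},\\[2mm] \lambda_n+\xi_n,&\text{otherwise.}\end{cases} \tag{4}$$

**Remark 3.1.** In [5, Eq. (9)], the test in (4) is printed as $Bx_n\ne Bx_{n+1}$. That test neither excludes a zero denominator nor gives the bound $\lambda_{n+1}\|By_n-Bx_{n+1}\|\le\mu\|y_n-x_{n+1}\|$ used in [5, Eq. (11)]. We therefore regard it as a misprint. Example 4.2 treats the printed version.

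The standing hypotheses are those of [5].

**Assumption 3.2.**

(i) $A$ is maximal monotone;

(ii) $B$ is monotone and uniformly continuous;

(iii) $Z:=(A+B)^{-1}(0)$ is nonempty.

Since $0<\lambda_{n+1}\le\lambda_n+\xi_n$, Lemma 2.1 shows that $\lambda:=\lim\lambda_n\ge0$ exists.

Define the corrected iterate $z_n:=x_n-\lambda_{n-1}(Bx_n-By_{n-1})$. Then $z_0=x_0$, and the iteration becomes

$$x_{n+1}=J_{\lambda_nA}(z_n-\lambda_nBy_n),\qquad z_{n+1}=x_{n+1}-\lambda_n(Bx_{n+1}-By_n). \tag{5}$$

The first equation says that $z_n-\lambda_nBy_n-x_{n+1}\in\lambda_nAx_{n+1}$. Adding $\lambda_nBx_{n+1}$ gives

$$z_n-z_{n+1}\in\lambda_n(A+B)x_{n+1}. \tag{6}$$

We work with the squared edge lengths of the path $x_0,z_0,x_1,z_1,\dots$, namely

$$a_n:=\|x_{n+1}-z_n\|^2,\qquad b_n:=\|z_n-x_n\|^2.$$

**Lemma 3.3.** *Under Assumption 3.2,*

$$\|z_{n+1}-p\|^2+a_n\le\|z_n-p\|^2+b_{n+1}\qquad(p\in Z,\ n\ge0). \tag{7}$$

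*If also $\lambda>0$, then*

$$\sum_{n=0}^\infty(a_n+b_n)<\infty. \tag{8}$$

**Proof.** By (6) and the monotonicity of $A+B$,

$$0\le2\langle z_n-z_{n+1},x_{n+1}-p\rangle=\|z_n-p\|^2-\|z_{n+1}-p\|^2-a_n+b_{n+1},$$

which is (7).

For $n\ge1$, the vector $x_{n+1}-y_n$ is a signed sum of four consecutive edges:

$$x_{n+1}-y_n=(x_{n+1}-z_n)+(z_n-x_n)-(x_n-z_{n-1})-(z_{n-1}-x_{n-1}). \tag{9}$$

Fix $\theta\in(16\mu^2,1)$. Since $\lambda>0$, we have $\lambda_n/\lambda_{n+1}\to1$. By (4), (5), (9) and the Cauchy–Schwarz inequality, there is $m\ge1$ such that

$$b_{n+1}\le\Big(\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)^2\|x_{n+1}-y_n\|^2\le\frac\theta4\,(a_n+b_n+a_{n-1}+b_{n-1})\qquad(n\ge m). \tag{10}$$

Put $S_N:=\sum_{n=0}^Nb_n$. Summing (7) gives $\sum_{n<N}a_n\le\|x_0-p\|^2+S_N$. Summing (10) over $m\le n<N$ then gives

$$S_N-S_m\le\frac\theta2\Big(\sum_{n<N}a_n+S_N\Big)\le\frac\theta2\|x_0-p\|^2+\theta S_N.$$

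As $\theta<1$, the sums $S_N$ are bounded, and hence so are the sums $\sum_{n<N}a_n$. □

**Theorem 3.4.** *Let Assumption 3.2 hold, and let $\{x_n\}$ and $\{\lambda_n\}$ be generated by Algorithm 1. If $\lim\lambda_n>0$, then $\{x_n\}$ converges weakly to a point of $Z$. The condition $\lim\lambda_n>0$ holds whenever $B$ is Lipschitz continuous.*

**Proof.** If $B$ is $L$-Lipschitz, then (4) gives $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ by induction. This proves the last assertion.

Now let $\lambda>0$. By (7), (8) and Lemma 2.1, $\|z_n-p\|$ converges for each $p\in Z$. In particular, $\{z_n\}$ is bounded. By (8),

$$x_n-z_n\to0,\qquad x_{n+1}-z_n\to0,\qquad (z_n-z_{n+1})/\lambda_n\to0.$$

Thus (6) and Lemma 2.2 place every weak cluster point of $\{z_n\}$ in $Z$.

If $p$ and $q$ are two such points, then $\|z_n-p\|^2-\|z_n-q\|^2$ converges, and so does $\langle z_n,p-q\rangle$. The limit of the latter equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. Hence $\{z_n\}$, and with it $\{x_n\}$, converges weakly to a point of $Z$. □

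**Remark 3.5.** The convergence proof is now complete. We add two comments.

(i) For comparison, the proof in [5] works with

$$\|x_n-p\|^2+2\lambda_{n-1}\langle Bx_n-By_{n-1},p-x_n\rangle+\frac{\mu\lambda_{n-1}}{\lambda_n}\|x_n-y_{n-1}\|^2+\frac{2\mu\lambda_n}{\lambda_{n+1}}\|x_n-x_{n-1}\|^2.$$

It shows separately that this quantity eventually decreases, that it is eventually nonnegative, and that its last three terms vanish in the limit. None of these steps is needed above. The bound $1/4$ comes from the number of terms in (9).

(ii) The conclusion (8) remains true when $\lambda=0$. The numbers $\delta_n:=\lambda_n+\xi_n-\lambda_{n+1}\ge0$ are summable, and $\lambda_n\le\lambda_{n+1}+\delta_n$. So (3) and (4) give

$$\sqrt{b_{n+1}}\le(\mu+K\delta_n)\|x_{n+1}-y_n\|+\delta_n.$$

Since $(s+\delta)^2\le(1+\delta)(s^2+\delta)$ for $\delta\ge0$, the final bound on $b_{n+1}$ in (10) holds for large $n$ with $2\delta_n$ added. The same summation yields (8), and (7) then shows that $\{x_n\}$ and $\{y_n\}$ are bounded. Consequently, under Assumption 3.2, Lipschitz continuity of $B$ on bounded sets already guarantees $\lambda>0$.

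### 3.2. Application to variational inequalities

Let $C\subset\mathcal H$ be nonempty, closed and convex, with metric projection $P_C$ and normal cone operator $N_C$. For $M:\mathcal H\to\mathcal H$, consider the problem:

$$\text{Find }x^*\in C\text{ such that }\langle Mx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{VI}$$

**Theorem 3.6.** *Let $M$ be monotone and uniformly continuous, and let (VI) be solvable. Run Algorithm 1 with $M$ in place of $B$ and $P_C$ in place of $J_{\lambda_nA}$. If $\lim\lambda_n>0$, in particular if $M$ is Lipschitz continuous, then $\{x_n\}$ converges weakly to a solution of (VI).*

**Proof.** The operator $N_C$ is maximal monotone, all its resolvents equal $P_C$, and the zeros of $N_C+M$ are the solutions of (VI). Apply Theorem 3.4. □

## 4. Counterexamples

Both examples have $\mathcal H=\mathbb R$, $A=N_C$ for an interval $C$, and

$$\lambda_0=1,\qquad\mu=1/10,\qquad\xi_n\equiv0.$$

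These parameters are admissible in [5]. Together the examples refute Theorems 3.5 and 3.6 of [5] under either reading of the step size test.

**Example 4.1 (uniform continuity does not suffice).** Let $C=(-\infty,85]$ and $x_0=128$. Put $Bx=25+x$ for $x\le0$ and $Bx=31$ for $x\ge57$. For each $k\ge0$, with $t=2^{-k}$, define $B$ on two adjacent intervals:

- on $R_k:=[50t-8t^2,\ 50t+7t^2]$, it increases affinely from $25+3t$ to $25+6t$;
- on $F_k:=[25t+\tfrac74t^2,\ 50t-8t^2]$, it equals $25+3t$.

The left endpoint of $F_k$ is the right endpoint of $R_{k+1}$, and the values agree there. These intervals cover $(0,57]$, and $Bx\to25$ as $x\downarrow0$. So $B$ is continuous and nondecreasing. It is uniformly continuous because it is affine on each side of $[0,57]$. Assumption 3.2 thus holds, with $Z=\{-25\}$.

We claim that, for all $k\ge0$ and $t=2^{-k}$,

$$x_{2k}=100t+28t^2,\qquad x_{2k+1}=z_{2k+1}=75t+10t^2,\qquad\lambda_{2k}=\lambda_{2k+1}=t. \tag{11}$$

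For $k=0$, we have $x_1=P_C(128-31)=85$ and $By_0=Bx_1=31$. Hence $z_1=85$ and $\lambda_1=1$.

Assume (11) for some $k$, and apply (5) twice. The points computed below lie in $C$, so the projection does not alter them. First,

$$y_{2k+1}=50t-8t^2,\qquad x_{2k+2}=z_{2k+1}-t(25+3t)=50t+7t^2.$$

These are the endpoints of $R_k$, so $Bx_{2k+2}-By_{2k+1}=3t$. Therefore

$$z_{2k+2}=50t+4t^2,\qquad\lambda_{2k+2}=\min\Big\{\frac1{10}\cdot\frac{15t^2}{3t},\ t\Big\}=\frac t2.$$

Next, since $t\le1$,

$$y_{2k+2}=25t+4t^2\in F_k,\qquad x_{2k+3}=z_{2k+2}-\frac t2(25+3t)=\frac{75}2t+\frac52t^2\in F_k.$$

As $B$ is constant on $F_k$, we get $z_{2k+3}=x_{2k+3}$ and $\lambda_{2k+3}=t/2$. This is (11) for $k+1$.

It follows that $\lambda_n\to0$ and $x_n\to0$, although the only solution is $-25$.

**Example 4.2 (the printed test fails).** Let $C=[-1,1]$, $Bx=\min\{x+1,0\}$ and $x_0=5$. Then $B$ is monotone and $1$-Lipschitz, and $Z=C$. Use the test $Bx_n\ne Bx_{n+1}$ in (4). Since $Bx_n=0$ for all $n$, we have $\lambda_n\equiv1$ and

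$$x_{n+1}=P_C(x_n-By_n+By_{n-1}).$$

This gives $x_1=1$, $y_1=-3$, $x_2=1$, $y_2=1$ and $x_3=-1$.

Suppose that $x_{n-1}=1$, $x_n=-1$ and $By_{n-1}=0$, as holds for $n=3$. Then $y_n=-3$, $x_{n+1}=1$, $y_{n+1}=3$ and $x_{n+2}=-1$, so the same conditions hold at $n+2$. The iterates therefore alternate between $1$ and $-1$ and do not converge.

## 5. Conclusion

When the step sizes have a positive limit, weak convergence of Algorithm 1 under Assumption 3.2 reduces to summing (7) and (10). This recovers every case of the convergence theorem that the argument of [5] validly establishes, including the whole Lipschitz case, and extends the range to $\mu<1/4$. Under uniform continuity alone the iterates remain bounded, but they may converge to a point that does not solve the problem.
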